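# Minimax Regret on Dynamic Networks with Few or No Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization by $n$ agents over a switching directed network in which no agent knows who hears it. The network is strongly connected over windows of $\delta$ rounds, and information crosses it within $\nu\le n-1$ windows. A deterministic dual averaging scheme that sends one vector and one counter per round is shown to have regret $O(\sqrt{n\delta\nu T})$, with no dependence on an ergodic coefficient. We then prove that this is optimal, up to logarithmic factors, among all deterministic algorithms with polylogarithmic memory. More generally, if such agents may toss $r$ coins in total against an adaptive adversary, their minimax regret is $\sqrt{T\min\{T,\ n\delta\nu,\ \delta\nu+T/(r+1)\}}$ up to logarithmic factors. The same lower bound holds for agents with unlimited memory and messages of constant length.

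## I. Introduction

Sensor fields and teams of mobile robots must often agree on a decision while both their data and their communication links change. Their radios broadcast, links may work in one direction only, and each unit can store and transmit little. It is therefore useful to know how much performance is lost to the network, and how much of that loss a better algorithm could recover.

Duchi *et al.* [2] distributed Nesterov's dual averaging [3] over a network, and Yan *et al.* [4] studied distributed subgradient descent with arbitrarily varying costs. Hosseini, Chapman, and Mesbahi [1] considered varying costs on switching directed graphs with row stochastic weights. Their main result [1, Theorem 6] states the regret bound

$$
\Big(\frac{R^2}{k}+kL^2\Big(\frac{6n}{1-\gamma}+6n\delta\nu+1\Big)\Big)\sqrt T \tag{1}
$$

for a deterministic algorithm. Here $L$ is a Lipschitz constant, $R$ measures the comparator, $k>0$ is arbitrary, and $\gamma<1$ is an ergodic coefficient. Their estimate of $1/(1-\gamma)$ is exponential in $\delta\nu$. Moreover, row stochastic averaging can bias the objective, and §IV gives an example in which (1) fails for this reason.

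Later methods correct the bias using additional structure. Push-sum methods [5], [6] require out-degrees, and their worst-case constants are exponential in $n\delta$. Mai and Abed [7] use agent labels on a fixed graph. On fixed undirected graphs, Wan *et al.* [8] found the optimal dependence of regret on the spectral gap up to logarithms, and Yang *et al.* [9] did so for compressed messages. If the agents can forward all subgradients, the problem becomes one of learning with delay $O(\delta\nu)$, for which the regret is of order $\sqrt{\delta\nu T}$ [10], [11]. This requires messages and memory that grow linearly with $n$.

A related question is familiar in distributed computing. In an always connected dynamic network, $n$ values can be collected with short messages in $O(n^2)$ rounds [12], while randomized approximate aggregation takes nearly linear time [12], [13]. The nearly quadratic lower bound of Dutta *et al.* [14] concerns algorithms that forward tokens unchanged, and coding can outperform forwarding [15]. Kuhn and Oshman [16] proved lower bounds for unrestricted aggregation on static directed graphs, but these are at most linear in $n$. None of these results decides whether the product $n\delta\nu$ in (1), which can be as large as $n(n-1)\delta$, is necessary.

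This paper makes three contributions.

1. A deterministic algorithm attains (1) without the term $6n/(1-\gamma)$, for $n\ge5$ (Theorem 2). It uses $n$ and the agents' labels, but not $\delta$, $\nu$, $T$, or out-degrees.
2. The remaining term $n\delta\nu$ is necessary, up to logarithms, for every $\delta\ge1$ and $\nu\ge3$ (Theorem 5). This holds for all deterministic algorithms with polylogarithmic memory, and for all those with messages of constant length. The messages may be coded arbitrarily.
3. For agents with polylogarithmic memory, we determine how the factor $n$ disappears as randomness is supplied (Corollary 9). Up to logarithms, fewer than $T/(n\delta\nu)$ random bits do not help, and $T/(\delta\nu)$ bits are necessary and sufficient for regret $\sqrt{\delta\nu T}$.

The algorithms combine standard devices, which are credited where they are used. The main novelty is the lower bound and the characterization that it completes.

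Notation is fixed in §II, and the model is described in §III. The algorithms appear in §IV and §V, and their regret is bounded in §VI. The lower bounds are proved in §VII, and §VIII records what is not settled here. Four auxiliary lemmas are collected in the Appendix.

## II. Background and Preliminaries

We write $[n]=\{1,\dots,n\}$, assume $n\ge2$, and put $\lambda=\lceil\log_2n\rceil$. The space $\mathbb R^d$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. In estimates, $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. Graphs

The network in round $t$ is a directed graph $\mathcal G^t=([n],E^t)$. Agent $i$ *hears* agent $j$ in that round if $(j,i)\in E^t$. The rounds are divided into consecutive *windows* of length $\delta$. A graph sequence is *$(\delta,\nu)$-connected* if:

- the union of the graphs in each window is strongly connected;
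- any $\nu$ consecutive windows contain a path from every agent to every other agent whose edges occur in strictly increasing rounds.

The first condition is the assumption of [1]. It implies the second with $\nu=n-1$, since the set reached from an agent gains a member in each window until it is all of $[n]$. We therefore take $\nu\le n-1$. In [1], $\nu$ is the scrambling time of products of weight matrices, and it is bounded there through the same path condition.

Put $D=\delta\nu$. The rounds $(e-1)D+1,\dots,eD$ form *epoch* $e$. A value that one agent holds at the start of an epoch, and that every recipient keeps rebroadcasting, is known to all by the end of that epoch. We call this *flooding*.

### B. Regret

Let $\chi\subseteq\mathbb R^d$ be closed and convex with $0\in\chi$. Let $\psi$ be a proximal function on $\chi$ that is $1$-strongly convex, with $\psi\ge0$ and $\psi(0)=0$. Define

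$$
\Pi(y,\alpha)=\arg\min_{x\in\chi}\{\langle y,x\rangle+\psi(x)/\alpha\}.
$$

In round $t$, agent $i$ chooses $x_i(t)\in\chi$ and then observes a convex $L$-Lipschitz cost $f_{t,i}$. It obtains $g_i(t)\in\partial f_{t,i}(x_i(t))$ with $\|g_i(t)\|_*\le L$. With $f_t=\frac1n\sum_jf_{t,j}$, its regret is

$$
\mathcal R_i=\sup_{x^*\in\chi:\ \psi(x^*)\le R^2}\ \sum_{t=1}^T\big(f_t(x_i(t))-f_t(x^*)\big).
$$

Since $\psi(x)\ge\|x\|^2/2$, the constant decision $0$ has regret at most $\sqrt2LRT$.

## III. Problem Statement

The goal is to minimize $\max_i\mathbb E\,\mathcal R_i$ in the worst case over costs and $(\delta,\nu)$-connected graph sequences.

An algorithm gives each agent a state, with a fixed initial value. The state at the start of a round determines the agent's decision and the single message that it broadcasts. The next state is computed from the current state, the local cost, the messages heard, and finitely many fair coins tossed during this update. These rules are arbitrary and are defined for all inputs. They may depend on the agent's label, the round, and all parameters of the problem. Agents are not told their out-neighbors or out-degrees.

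An algorithm *uses $r$ coins* if the agents together toss at most $r$ coins in every execution. The adversary chooses the graph and the costs of each round knowing the execution up to the previous round, including its coins. When $r=0$, this is equivalent to fixing all graphs and costs in advance.

We consider two classes of algorithms.

- **Memory $M$.** States are strings of $M\ge\lambda$ bits. Messages have any length and arrive with the sender's label attached. Computation within a round is unrestricted.
- **Message length $b$.** States are unrestricted. Messages belong to $\{0,1\}^b$, where $b\ge1$, and an agent receives the multiset of the messages that it hears.

## IV. Dual Averaging with Copying Weights

We first explain why the update $y_i(t+1)=\sum_jP_{ij}y_j(t)+g_i(t)$ analyzed in [1] has to be changed. Take the undirected path on three agents, with uniform weights on closed neighborhoods. This is the choice $\beta=1$ in [1], and the stationary vector of $P$ is $(2,3,2)/7$. Let $\chi=[-1,1]$ and $\psi(x)=x^2/2$, and let the costs be $6-3x$, $6+5x$, and $6-3x$ in every round. Then $y_i(t)=3t/7+O(1)$, so with step size $k/\sqrt t$ all decisions eventually equal $-1$. The average cost $6-x/3$ is minimized at $+1$, so the regret grows linearly.

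Algorithm 1 keeps row stochastic weights, but places all the weight on the most recent dual vector. The agents add their subgradients in turn, as in the cyclic incremental method [17].

> **Algorithm 1.** Agent $i$ starts with $c_i=0$ and $y_i=u_i=0$. In round $t$:
>
> 1. Play $x_i(t)=\Pi(y_i,k/\sqrt t)$ and broadcast $(c_i,y_i)$.
> 2. Set $u_i\leftarrow u_i+g_i(t)$.
> 3. Replace $(c_i,y_i)$ by a pair with the largest counter among its own and those heard.
> 4. If $c_i+1\equiv i\pmod n$, set $c_i\leftarrow c_i+1$, $y_i\leftarrow y_i+u_i/n$, and $u_i\leftarrow0$.

## V. Block Variants

The next two algorithms know $D$ and work in blocks of $B$ rounds, where $B$ is a multiple of $D$. Let $u_i^l$ be the sum of the subgradients of agent $i$ in block $l$.

### A. Short Messages

Set $B=D\lceil3nd/b\rceil$. By the usual volume bound, the dual ball of radius $2BL$ has a $BL$-net with at most $5^d\le2^{3d}$ points. Algorithm 2 quantizes to this net with error feedback [18].

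> **Algorithm 2.** Agent $i$ starts with $y_i=e_i=0$ and plays $\Pi(y_i,k/\sqrt t)$.
>
> 1. At the end of block $l$, choose a net point $q_i^l$ nearest to $e_i+u_i^l$, and set $e_i\leftarrow e_i+u_i^l-q_i^l$.
> 2. During block $l+1$, flood the $3nd$ bits that name $q_1^l,\dots,q_n^l$, at $b$ bits per epoch. In each epoch, start with zeros in the positions owned by other agents, and take the bitwise OR with every message heard.
> 3. At the end of block $l+1$, add $\frac1n\sum_jq_j^l$ to $y_i$.

### B. A Budget of Random Bits

For $r\ge1$, let $B$ be the least multiple of $D$ that is at least $\max\{2D,\lambda T/r\}$. Then $B\le2D+\lambda T/r$. Algorithm 3 is a blocked form of the randomized incremental method [17].

> **Algorithm 3.** Every agent starts with $y=0$ and plays $\Pi(y,\alpha)$, where $\alpha=R/(L\sqrt{10BT})$.
>
> 1. In the last update of each complete block $l$, agent $1$ tosses $\lambda$ coins to draw $J_l$ uniformly from $[2^\lambda]$.
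> 2. In the first epoch of block $l+1$, flood $J_l$. In the second epoch, flood $\hat u^l=(2^\lambda/n)u^l_{J_l}$, taken to be $0$ if $J_l>n$.
> 3. At the end of block $l+1$, add $\hat u^l$ to $y$.

## VI. Regret Analysis

Write $\bar g(t)=\frac1n\sum_jg_j(t)$ and $\bar y(t)=\sum_{s<t}\bar g(s)$. Let $y_i(t)$ be the dual vector of agent $i$ at the start of round $t$. The following reduction is that of [2] and [1].

**Lemma 1.** *Suppose that $x_j(t)=\Pi(y_j(t),k/\sqrt t)$ and $\|y_j(t)-\bar y(t)\|_*\le\Delta L$ for all $j$ and $t$. Then*

$$
\mathcal R_i\le\Big(\frac{R^2}k+kL^2(6\Delta+1)\Big)\sqrt T .
$$

*Proof.* Put $\alpha(t)=k/\sqrt t$ and $\phi(t)=\Pi(\bar y(t),\alpha(t))$. Lemma 10 gives $\|x_j(t)-\phi(t)\|\le\alpha(t)\Delta L$ for every $j$. Hence

$$
\begin{aligned}
f_{t,j}(x_i(t))-f_{t,j}(x^*)&\le L\|x_i(t)-x_j(t)\|+\langle g_j(t),x_j(t)-x^*\rangle\\
&\le3\alpha(t)\Delta L^2+\langle g_j(t),\phi(t)-x^*\rangle .
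\end{aligned}
$$

Average over $j$, sum over $t$, and apply Lemma 10 together with $\sum_t\alpha(t)\le2k\sqrt T$. ∎

**Theorem 2.** *On every $(\delta,\nu)$-connected sequence, Algorithm 1 satisfies, for all $i$, $T$, and $k>0$,*

$$
\mathcal R_i\le\Big(\frac{R^2}{k}+kL^2\big(3(n+5)\delta\nu+1\big)\Big)\sqrt T. \tag{2}
$$

*Proof.* Counters never decrease. A counter value $a\ge1$ is created only by the agent congruent to $a$ modulo $n$, only once, and only from the value $a-1$. Each counter value is therefore paired with a unique vector.

Let $t_a$ be the round in which $a$ is created, with $t_a=0$ for $a\le0$. By induction, the vector paired with $a$ is

$$
\frac1n\sum_{l=0}^{n-1}\ \sum_{s\le t_{a-l}}g_{a-l}(s), \tag{3}
$$

where agent indices are read modulo $n$.

Let $a_e$ be the largest counter at the end of epoch $e$, with $a_0=0$. By flooding, all counters are at least $a_e$ at the end of epoch $e+1$. During that epoch, the agent congruent to $a_e+1$ either adopts a larger value or creates $a_e+1$. Thus $a_{e+1}\ge a_e+1$.

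Let $t$ lie in epoch $e$, and let $a$ be the counter of agent $j$ at the start of round $t$. If $e\ge l+3$, then

$$
a-l\ge a_{e-2}-l>a_{e-l-3},
$$

so the value $a-l$ was created after epoch $e-l-3$. It follows that $0\le t-1-t_{a-l}\le(l+3)D$. The same bound is immediate if $e<l+3$. By (3),

$$
\|y_j(t)-\bar y(t)\|_*\le\frac Ln\sum_{l=0}^{n-1}(l+3)D=\frac{n+5}2DL .
$$

Lemma 1 now gives (2). ∎

For $n\ge5$, the bound (2) is at most (1) with the ergodic term deleted. The best choice of $k$ gives $O(LR\sqrt{n\delta\nu T})$. In fixed dimension, the same order is attainable with one-bit messages.

**Proposition 3.** *With $k=R/(L\sqrt{19B})$, Algorithm 2 satisfies $\mathcal R_i\le9LR\sqrt{\lceil3nd/b\rceil\,\delta\nu T}$.*

*Proof.* By induction, $\|e_i\|_*\le BL$ at all times. During block $l$, the vector $y_i$ equals the sum of $\bar g$ over the first $l-2$ blocks, minus an average of such residuals. Hence Lemma 1 applies with $\Delta=3B$, and $2\sqrt{19}<9$. ∎

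**Theorem 4.** *Algorithm 3 uses at most $r$ coins and satisfies*

$$
\mathbb E\,\mathcal R_i\le13LR\sqrt{(2\delta\nu+\lambda T/r)\,T}.
$$

*Proof.* The number of coins is at most $\lambda T/B\le r$. If $B>T$, all decisions are $0$ and the bound holds. Otherwise there are $N\le2T/B$ blocks. If the last block is incomplete, draw its index $J_N$ for the analysis only.

In block $l$, all agents play $x^l=\Pi(\sum_{j\le l-2}\hat u^j,\alpha)$. Put $\zeta^l=\frac1n\sum_iu_i^l-\hat u^l$. Then $\|\hat u^l\|_*\le2BL$ and $\|\zeta^l\|_*\le3BL$. Following the auxiliary sequence argument of [19], define

$$
\phi^l=\Pi\Big(\sum_{j<l}\hat u^j,\alpha\Big),\qquad w^l=\Pi\Big(\sum_{j<l}\zeta^j,\alpha\Big).
$$

By convexity, the regret against $x^*$ is at most

$$
\sum_l\Big(\langle\hat u^l,\phi^l-x^*\rangle+\langle\hat u^l,x^l-\phi^l\rangle+\langle\zeta^l,w^l-x^*\rangle+\langle\zeta^l,x^l-w^l\rangle\Big).
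$$

By Lemma 10, the first three terms contribute at most $2R^2/\alpha+(2+4+\frac92)\alpha NB^2L^2$, for every admissible $x^*$. The fourth term does not involve $x^*$. It has mean zero, because $J_l$ is drawn after $x^l$, $w^l$, and all the $u_i^l$ are determined. Thus

$$
\mathbb E\,\mathcal R_i\le2R^2/\alpha+21\alpha TBL^2\le13LR\sqrt{BT}.\qquad∎
$$

**Finite precision.** Algorithms 1 and 3 can be run with memory $O(d\log(ndT))$. Choose an Auerbach basis for $\|\cdot\|_*$, that is, a basis of unit vectors whose coordinate functionals have norm one. Round the coordinates of each subgradient to multiples of $L/(dT)$, which moves it by at most $L/T$. After rescaling, each state consists of $O(d)$ integers of magnitude polynomial in $ndT$.

In Theorem 2, rounding increases $\Delta$ by at most $1$. In Theorem 4, it at most doubles the bound on the subgradients and adds at most $L\max_l\|x^l-x^*\|\le L(4\alpha LT+\sqrt2R)$ to the regret. Both bounds therefore change by at most a constant factor.

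## VII. Lower Bounds

In this section, $\chi$ is the Euclidean ball of radius $R$ in any dimension $d\ge1$, and $\psi(x)=\|x\|_2^2/2$. Every cost is a multiple of the first coordinate of $x$, and we call the multiplier its *slope*. Define

$$
\Lambda(z)=\min\Big\{T,\ z\delta\nu,\ \delta\nu+\frac T{r+1}\Big\}.
$$

**Theorem 5.** *Let $\delta\ge1$ and $3\le\nu\le n-1$, and consider an algorithm that uses $r\ge0$ coins. Put*

$$
n'=\max\Big\{1,\frac n{\lambda^2M^2}\Big\}\ \text{ if it has memory }M,\qquad
n'=\max\Big\{1,\frac n{\lambda^22^b}\Big\}\ \text{ if it has message length }b.
$$

*There are an agent $i$ and an adversary, producing only $(\delta,\nu)$-connected sequences, such that*

$$
\mathbb E\,\mathcal R_i\ge cLR\sqrt{\Lambda(n')\,T}.
$$

Lemma 13 proves this whenever $n'$ is bounded by a constant. We therefore assume from now on that $n'$, and hence $n$, exceeds a sufficiently large absolute constant. We will construct two executions, with average slopes of opposite signs, that one agent cannot distinguish for $cn'\nu$ windows.

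### A. The Networks

All graphs are empty except in the last round of each window. We call a window a *step*, and describe only the graph of its last round. Put

$$
\kappa=3\lfloor n/6\rfloor\ge n/3,\qquad w=\min\{\nu-2,\lfloor n/5\rfloor\}\ge\nu/6 .
$$

The agents have fixed roles.

- One agent is the *hub*. Every other agent hears it in every step.
- There are $\kappa$ *sensors*, which hear only the hub. All other agents have zero costs.
- There are two disjoint *sides*, $\mathsf A$ and $\mathsf B$, each with at most $w$ agents. Each side contains one *collector*. In every step, each sensor is heard by one or both collectors and by nobody else.
- The remaining agents are *spares*. They hear only the hub and are heard only by the hub.

The use of two receivers with overlapping in-neighborhoods follows [16].

A *schedule* for a side specifies, in each step, the edges inside that side and the edges from it to the hub. It is *valid* if, in each step, these edges contain a path from every agent of the side to the hub.

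With valid schedules, the graph of each step is strongly connected. Information moves from a sensor to a collector in one step. It then reaches the hub within $w$ steps, since each step informs either the hub or another agent of that side. One more step informs everyone. As $w+2\le\nu$, every sequence of such graphs is $(\delta,\nu)$-connected.

A *pattern* $\xi\in\mathbb Z_3^\kappa$ fixes the listeners and the slopes of the sensors:

| $\xi_i$ | collectors that hear sensor $i$ | slope of sensor $i$ |
|---|---|---|
| $0$ | $\mathsf A$ and $\mathsf B$ | $-13L/20$ |
| $1$ | $\mathsf A$ | $7L/20$ |
| $2$ | $\mathsf B$ | $7L/20$ |

A pattern is *balanced* if each symbol occurs $\kappa/3$ times. There are at least $3^\kappa/(\kappa+1)^2$ balanced patterns.

Fix a starting window and the states of all agents at its start. Until §VII-D, we run the algorithm with every coin set to zero, while noting when coins are tossed. The algorithm is extended arbitrarily beyond round $T$ if necessary.

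A set $X$ of patterns is *concealed for $\tau$ steps* if each $\xi\in X$ can be given valid schedules so that, in each of these steps, what the hub receives from each side is the same for all $\xi\in X$. The hub and the spares then pass through the same states for all $\xi\in X$. We call $X$ *large* if it consists of at least a fraction $2^{-\kappa/10}$ of the balanced patterns.

**Lemma 6.** *Suppose that a large set is concealed for $\tau$ steps, where $1\le\tau\le n^2$. Then there are two choices of graphs of the above form and of costs for these steps such that:*

1. *the average slopes are constant in time, with values $\mu_+\in[L/180,L]$ and $\mu_-\in[-L,-L/180]$;*
2. *the hub passes through the same states in both executions;*
3. *either no coin is tossed in either execution, or the first toss occurs in the same step in both.*

*Proof.* Classify the patterns of the concealed set by the first step in which a coin is tossed and by the least label of an agent that tosses in that step. One further class holds the patterns with no toss. Since $\log_23>1.584$ and $n$ is large, some class has size at least

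$$
\frac{3^\kappa\,2^{-\kappa/10}}{(\kappa+1)^2(n^3+1)}>2^{1.47\kappa}.
$$

By Lemma 11, this class contains $\xi$ and $\eta$ such that $\eta-\xi\in\{0,1\}^\kappa$ has more than $\kappa/10$ ones.

The first execution is that of $\xi$. In the second, side $\mathsf A$ takes its schedule and its incoming sensor edges from $\xi$, while side $\mathsf B$ takes them from $\eta$. The slopes are as follows, where $+$ stands for $7L/20$ and $-$ for $-13L/20$:

| $(\xi_i,\eta_i)$ | $(0,0)$ | $(1,1)$ | $(2,2)$ | $(0,1)$ | $(1,2)$ | $(2,0)$ |
|---|---|---|---|---|---|---|
| heard by | both | $\mathsf A$ | $\mathsf B$ | $\mathsf A$ | both | $\mathsf B$ |
| slope | $-$ | $+$ | $+$ | $-$ | $+$ | $-$ |

Every sensor is heard. A sensor heard by $\mathsf A$ has the slope it has under $\xi$, and a sensor heard by $\mathsf B$ has the slope it has under $\eta$.

The trajectory of a given sensor depends only on its slope and on the messages of the hub. Induction on the steps therefore shows that, in the second execution, side $\mathsf A$ behaves as under $\xi$, side $\mathsf B$ behaves as under $\eta$, and the hub and the spares behave as under both. This proves item 2.

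In particular, every agent behaves as under $\xi$ or as under $\eta$. No agent tosses earlier than in those executions, and the agent that defines their class tosses in the same step. This proves item 3.

Both patterns are balanced, so the pairs $(0,1)$, $(1,2)$, and $(2,0)$ occur equally often. Each therefore occurs more than $\kappa/30$ times. The number of negative slopes is $\kappa/3$ in the first execution and exceeds $11\kappa/30$ in the second. The slopes sum to $L\kappa/60$ in the first and to less than $-L\kappa/60$ in the second. Item 1 follows from $\kappa\ge n/3$. ∎

### B. Bounded Memory

Validity forces a path from each collector to the hub in every step. The next construction supplies these paths while revealing only $O(\lambda M^2)$ bits in about $\nu/\lambda$ steps. Each path passes through an agent whose later receptions are chosen so that its state ends up as if the path had not been there.

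**Proposition 7.** *For an algorithm with memory $M$, and from any starting states, a large set is concealed for $\tau$ steps. Here $\tau$ depends only on $n,\nu,M$, and $cn'\nu\le\tau\le n^2$.*

*Proof.* Let $m=\lfloor(w-1)/(\lambda+2)\rfloor$. In a given round, an agent has at most $2^M$ possible messages.

If $m=0$, then $\nu=O(\lambda)$. Let each side consist of its collector alone, heard by the hub. By the pigeonhole principle, a large set is concealed for $\lfloor\kappa/(20M)\rfloor\ge cn'\nu$ steps.

Suppose now that $m\ge1$, so that $m\ge c\nu/\lambda$. Besides its collector, each side contains

- a forward path $p_1\to\dots\to p_m\to\text{hub}$;
- a return path $q_1\to\dots\to q_m\to\text{collector}$;
- $\lambda$ groups of $m$ *relays*, all heard by $q_1$ in every step.

This uses $1+(\lambda+2)m\le w$ agents. A relay *speaks* when $p_1$ hears it, and *listens* when it hears the collector. The schedule is valid if, in every step, some relay both speaks and listens.

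Call the hub, the spares, the forward paths, and the relays *public*. We proceed in periods of $m$ steps. We maintain a set $X$ of patterns, concealed so far, for which the public states at the start of the period do not depend on $\xi\in X$. Initially, $X$ contains all balanced patterns.

*There is no feedback within a period.* Number the steps of the period by $s\in[m]$. At the start of step $s$, the states of the hub, the spares, and the agents $p_j$ with $j\ge s$ depend neither on $\xi$ nor on who speaks or listens in this period. This follows by induction on $s$. Hence everything that the hub receives and sends during the period is already fixed.

The same induction applies, for fixed $\xi$, to the sensors, the collector, and the agents $q_j$ with $j\ge s$. Thus the messages $Y_1,\dots,Y_m$ of the collector do not depend on who speaks or listens in this period.

The trajectory of a relay is therefore determined by its set $S\subseteq[m]$ of listening steps and by $(Y_s)_{s\in S}$, through a rule that is the same for all $\xi\in X$.

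*Choosing the schedule.* Fix $\xi\in X$ and a side. Let $F_{j,a}(S)\in\{0,1\}^M$ be the state, at the end of the period, of relay $a\in\mathbb Z_m$ of group $j$ when it listens in the steps of $S$.

Start with $U_1=[m]$. For $j=1,\dots,\lambda$, apply Lemma 12 to $U_j$ and the functions $(F_{j,a})_a$. It gives a set $S_j$ with $|S_j|\le8M$, a shift $z_j$, and an exceptional set $U_{j+1}\subseteq U_j$ with $|U_{j+1}|\le|U_j|/2$. For every $s\in U_j\setminus U_{j+1}$, there is a set $S'$ with

$$
s\in S',\qquad S'\cap[s-1]=S_j\cap[s-1],\qquad F_{j,s+z_j}(S')=F_{j,s+z_j}(S_j). \tag{4}
$$

Let relay $s+z_j$ of group $j$ speak in step $s$ and in no other step of the period. It listens in the steps of $S'$ if $s\in U_j\setminus U_{j+1}$, and in those of $S_j$ otherwise. Since $m<2^\lambda$, the set $U_{\lambda+1}$ is empty. Every step therefore has a relay that both speaks and listens, and the schedule is valid.

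*Restoring the invariant.* By (4), each relay of group $j$ sends the same message in its speaking step, and ends in the same state, as if it had listened in the steps of $S_j$. Consequently, the public states at the end of the period are determined by the *record*

$$
\big(z_j,\ S_j,\ (Y_s)_{s\in S_j}\big)_{j\le\lambda}\quad\text{for both sides}.
$$

Since $m<n\le2^M$, the number of records is at most

$$
\big(m(1+m2^M)^{8M}\big)^{2\lambda}\le2^{34\lambda M^2}.
$$

Keep the patterns that have the most frequent record. After $N=\lfloor\kappa/(340\lambda M^2)\rfloor$ periods, the set $X$ is still large. Take $\tau=Nm\ge cn'\nu$. ∎

### C. Short Messages

An agent with unlimited memory cannot be made to forget. When messages are short, we instead predict a message that some relay is about to send, using the halving algorithm [22].

**Proposition 8.** *For an algorithm with message length $b$, and from any starting states, a large set is concealed for $\tau$ steps. Here $\tau$ depends only on $n,\nu,b$, and $cn'\nu\le\tau\le n^2$.*

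*Proof.* If $w=1$, let the hub hear both collectors. Then $\nu\le6$, and the pigeonhole principle gives $\tau=\lfloor\kappa/(20b)\rfloor$.

Otherwise, put

$$
m=w-1,\qquad Q=2^b\le n,\qquad N=\lfloor\kappa/(160Q\lambda^2)\rfloor\ge1,\qquad\tau=mN .
$$

Each side has a collector and $m$ relays, and the collector always hears all of them. In each step, one relay is *selected*. It hears the collector and is heard by the hub. Every such schedule is valid.

A *hypothesis* for a side consists of a relay and a list of at most $N$ pairs (step, message) with distinct steps. It asserts that this relay is selected in exactly the listed steps and hears the listed messages from the collector. Together with the earlier messages of the hub, it predicts what that relay sends in the current step. There are at most $m(1+\tau Q)^N\le n^{4N}$ hypotheses.

In each step, propose the message predicted by the largest number of surviving hypotheses, breaking ties by a fixed rule. If some relay of the side is about to send this message, select such a relay. Otherwise, discard all hypotheses that predict it and propose again.

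At any time, some relay has been selected at most $N$ times. The hypothesis that lists its actual selections so far has always predicted its actual message, so this hypothesis has never been discarded. The procedure is therefore well defined. Each discard removes at least a fraction $1/Q$ of the survivors, so a side has at most $Q\ln(n^{4N})\le4QN\lambda$ discards.

Record the steps of the discards, with multiplicity, for both sides. By induction on the steps, this record determines the surviving hypotheses, the accepted proposals, and the messages of the hub. The number of records is at most

$$
(\tau+1)^{8QN\lambda}\le2^{16QN\lambda^2}\le2^{\kappa/10}.
$$

The balanced patterns with the most frequent record form a large concealed set. ∎

### D. From Concealment to Regret

*Proof of Theorem 5.* Take $\tau$ from Proposition 7 or 8. Put

$$
K=\lfloor T/\delta\rfloor,\qquad\theta=\min\{\tau,\lfloor K/(r+1)\rfloor\}.
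$$

If $\theta=0$, then $T/(r+1)<\delta$, and Lemma 13 suffices. Assume that $\theta\ge1$.

The adversary divides the first $K$ windows into phases. At the start of phase $j$, it applies Lemma 6 to the current states, for $\theta$ steps or for the remaining steps if there are fewer. Let $\ell_j$ be the common step of the first toss, or the planned length if there is no toss. This number is determined before the phase begins.

The adversary then picks one of the two executions at random, with probabilities that give its average slope $\mu_j$ conditional mean zero. It plays the graphs and costs of that execution for $\ell_j$ steps. Thus

$$
\mathbb E[\mu_j^2\mid\text{past}]=\mu_+|\mu_-|\ge(L/180)^2 .
$$

After window $K$, all costs are zero and the graphs continue in the same form. The roles of the agents never change, so the whole sequence is $(\delta,\nu)$-connected.

The real execution agrees with the zero-coin execution until the first toss. Hence the state of the hub at the start of each of the $\ell_j$ steps is the same under both choices. Within a step, the hub hears nothing until it has made all the decisions of that step. Its decisions during the phase therefore have the same conditional law under both choices, and its expected global cost is zero. The best fixed decision has total cost $-R|Z|$, where $Z=\delta\sum_j\ell_j\mu_j$. Thus

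$$
\mathbb E\,\mathcal R_{\rm hub}=R\,\mathbb E|Z| .
$$

Every phase except the last either has length $\theta$ or contains a toss. The number of phases is therefore at most $K/\theta+r+1\le2K/\theta$. Since $\sum_j\ell_j=K$, the Cauchy–Schwarz inequality gives $\sum_j\ell_j^2\ge K\theta/2$.

The sum $Z$ has at most $2K/\theta$ martingale increments, each bounded by $\delta\theta L$. Their orthogonality and Azuma's inequality give, respectively,

$$
\mathbb EZ^2\ge c\,\delta^2L^2K\theta,\qquad\mathbb EZ^4\le C(\delta^2L^2K\theta)^2 .
$$

By Hölder's inequality,

$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge c\,\delta L\sqrt{K\theta}\ge cL\sqrt{T\min\Big\{n'\delta\nu,\frac T{r+1}\Big\}} .
$$

Finally,

$$
\Lambda(n')\le\min\{T,\delta\nu\}+\min\{n'\delta\nu,\ T/(r+1)\}.
$$

The better of this adversary and the one in Lemma 13 proves the theorem. ∎

We now combine the bounds. The upper bounds come from §VI and from the constant decision $0$. The lower bounds use $\Lambda(n')\ge(n'/n)\Lambda(n)$.

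**Corollary 9.** *Let $\chi$ be the Euclidean ball of radius $R$ in $\mathbb R^d$, and let $3\le\nu\le n-1$.*

*(a) For $M\ge Cd\log(ndT)$ and every $r\ge0$, the minimax regret $V$ of algorithms with memory $M$ that use $r$ coins satisfies*

$$
\frac{c}{M\log n}\ \le\ \frac{V}{LR\sqrt{T\min\{T,\ n\delta\nu,\ \delta\nu+T/(r+1)\}}}\ \le\ C\sqrt{\log n}.
$$

*For $r=0$, the upper bound is an absolute constant.*

*(b) For $T\ge n\delta\nu$, the minimax regret $V$ of deterministic algorithms with message length $b$ and unlimited memory satisfies*

$$
\frac{c}{2^{b/2}\log n}\ \le\ \frac V{LR\sqrt{n\delta\nu T}}\ \le\ C\sqrt d .
$$

For example, suppose that every graph is strongly connected and nothing else is known, so that $\delta=1$ and $\nu=n-1$. Let $d$ be fixed, let $T\ge n^2$ be polynomial in $n$, and let the memory be polylogarithmic. Up to logarithms, the best deterministic regret is then $LRn\sqrt T$. It begins to fall when the agents have about $T/n^2$ random bits, and it reaches $LR\sqrt{nT}$ when they have about $T/n$.

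## VIII. Conclusion

Of the two network terms in (1), the ergodic term can be removed by changing how the weights are selected and when subgradients are added. The term $n\delta\nu$ is unavoidable for deterministic agents with small memory or short messages. Against an adaptive adversary, removing its factor $n$ takes a number of random bits that is linear in the horizon.

The bounds match up to $n^{o(1)}$ when $M=n^{o(1)}$, or, for deterministic algorithms, when $b=o(\log n)$ and $d=n^{o(1)}$. We have not determined the exact dependence on $M$ or $d$. The lower bounds do not establish the factor $n$ for agents that have both unlimited memory and messages of $\log_2n$ or more bits, or for agents that know their out-degrees. For $r>0$, they use the adversary's knowledge of past coins.

## Appendix

The first lemma collects two standard facts about dual averaging. They are proved in [2] and restated in the Appendix of [1], with the step size index shifted by one.

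**Lemma 10** ([2], [3]). *For all $u,v$ and $\alpha>0$, we have $\|\Pi(u,\alpha)-\Pi(v,\alpha)\|\le\alpha\|u-v\|_*$. Moreover, let $\alpha(t)$ be positive and nonincreasing, let $v(t)$ be arbitrary vectors, and put $\phi(t)=\Pi(\sum_{s<t}v(s),\alpha(t))$. Then, for every $x^*\in\chi$,*

$$
\sum_{t=1}^T\langle v(t),\phi(t)-x^*\rangle\le\frac{\psi(x^*)}{\alpha(T)}+\frac12\sum_{t=1}^T\alpha(t)\|v(t)\|_*^2 .
$$

The next lemma adapts the rank argument for the Sperner capacity of the cyclic triangle [20], [21].

**Lemma 11.** *Every $X\subseteq\mathbb Z_3^\kappa$ with $|X|>2^{1.47\kappa}$ contains $\xi$ and $\eta$ such that $\eta-\xi$ belongs to $\{0,1\}^\kappa$ and has more than $\kappa/10$ ones.*

*Proof.* Over $\mathbb F_3$, consider the matrix $A_{\xi\eta}=\prod_i(1+\eta_i-\xi_i)$, indexed by $X\times X$. It is a submatrix of the $\kappa$th Kronecker power of a matrix of rank two, so its rank is at most $2^\kappa$. An entry is nonzero exactly when $\eta-\xi\in\{0,1\}^\kappa$.

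Suppose that the conclusion fails. Then each row has at most $\sum_{j\le\kappa/10}\binom\kappa j\le2^{0.47\kappa}$ nonzero entries, since the binary entropy of $1/10$ is less than $0.47$. The diagonal entries are nonzero, so the supports of the rows in a row basis cover all the columns. Hence $|X|\le2^{1.47\kappa}$, a contradiction. ∎

Let $F$ be a function on the subsets of $[m]$. We say that $s$ is *blocked for $(F,S)$* if there is no $S'\subseteq[m]$ with $s\in S'$, $S'\cap[s-1]=S\cap[s-1]$, and $F(S')=F(S)$.

**Lemma 12.** *Let $U\subseteq[m]$, and let $F_a:2^{[m]}\to\{0,1\}^M$ for $a\in\mathbb Z_m$. There are $S\subseteq U$ with $|S|\le8M$ and $z\in\mathbb Z_m$ such that at most $|U|/2$ elements $s\in U$ are blocked for $(F_{s+z},S)$.*

*Proof.* If $|U|\le8M$, take $S=U$, for which no element of $U$ is blocked. Otherwise, include each element of $U$ in $S$ independently with probability $p=4M/|U|<1/2$.

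Fix $a$, and let $\rho_s=\Pr[s\in S\mid S\cap[s-1],F_a(S)]$. With natural logarithms, the chain rule for mutual information gives

$$
M\ln2\ \ge\ I(S;F_a(S))=\sum_{s\in U}\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\rho_s)\,\|\,\mathrm{Ber}(p)\big).
$$

If $s$ is blocked for $(F_a,S)$, then $\rho_s=0$, and the divergence equals $-\ln(1-p)\ge p$. The expected number of blocked elements of $U$ is therefore at most $M\ln2/p=|U|(\ln2)/4$.

Now choose $z$ uniformly and independently of $S$. Each index $s+z$ is uniform, so the same bound holds for the expected number of $s\in U$ that are blocked for $(F_{s+z},S)$. By Markov's inequality, this number exceeds $|U|/2$ with probability at most $(\ln2)/2$. Also, $|S|>8M$ with probability at most $1/2$. These probabilities sum to less than one. ∎

The last lemma is the usual lower bound for delayed feedback [11], applied to networks as in [8].

**Lemma 13.** *In the setting of §VII, let $1\le\nu\le n-1$. For every algorithm, with any memory, messages, and coins, there are a $(\delta,\nu)$-connected sequence and random costs such that*

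$$
\mathbb E\,\mathcal R_1\ge cLR\sqrt{T\min\{T,\delta\nu\}}.
$$

*Proof.* Let $m=\lceil\nu/2\rceil$, and give agent $i$ the level $\min\{i-1,m\}$. In the last round of each window, let $i$ hear every agent whose level exceeds its own by at most one. All other graphs are empty. This sequence is $(\delta,\nu)$-connected, and at least $n/2$ agents have level $m$.

Divide the rounds into phases of length $m\delta$, the last possibly shorter, and let $T_j$ be the length of phase $j$. In phase $j$, give the agents of level $m$ the slope $\varepsilon_jL$, where the $\varepsilon_j$ are independent uniform signs. All other costs are zero.

Information descends at most one level per window, and does so in the window's last round. The decisions of agent $1$ in phase $j$ are therefore independent of $\varepsilon_j$. By Khintchine's inequality,

$$
\mathbb E\,\mathcal R_1\ge\frac{LR}2\,\mathbb E\Big|\sum_j\varepsilon_jT_j\Big|\ge\frac{LR}{2\sqrt2}\Big(\sum_jT_j^2\Big)^{1/2}.
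$$

Finally, $\sum_jT_j^2\ge\frac12T\min\{T,m\delta\}$. ∎
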